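# Optimal Step-size Stability: Momentum and Preconditioning for Non-negative Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Step-sizes that exploit the non-negativity of the loss, such as NGN, make stochastic optimizers less sensitive to their step-size hyperparameter $c$. Islamov et al. (2025) combined NGN with momentum and a diagonal preconditioner, but gave no guarantee for the combination. We show that their method NGN-MDv1 can reach a loss of order $c^2$ on a noiseless, smooth, strongly convex problem. We then give a method, RadM, that supports momentum together with scalar, diagonal or Muon-type preconditioning. On convex problems, $K$ steps with batch size $b$ give an expected error of
$$\mathcal O\Big(\frac{R^2}{cN}+\frac{LR^2}{N}+cLf^*\Big),\qquad N=K\min\{K,b\},$$
for every $c>0$. Here $f^*$ is the optimal loss, and the initial distance $R$ and smoothness $L$ are measured in the geometry of the preconditioner. The method knows none of these quantities. It needs neither interpolation nor bounded gradients or iterates. For $b\le K$ we prove matching lower bounds: no algorithm improves the middle term, or the trade-off between the other two, by more than a constant factor.

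## 1 Introduction

The sensitivity of an optimizer is usually displayed by plotting the final loss against the step-size hyperparameter. For SGD this curve blows up beyond a threshold. It is much flatter for the stochastic Polyak step-size (Loizou et al., 2021) and for the NGN step-size (Orvieto and Xiao, 2024),
$$\gamma_k=\Big(\frac1c+\frac{\|\nabla f_{S_k}(x^k)\|_2^2}{2f_{S_k}(x^k)}\Big)^{-1}.$$

Large models, however, are trained with momentum and preconditioning. Islamov et al. (2025) therefore proposed NGN-M, which adds momentum, and NGN-MD, which also adds a diagonal preconditioner. They aimed to retain robustness to $c$ while gaining acceleration, and they asked whether Muon could be made more robust in the same way.

Their experiments are encouraging, but their theory covers only a small part of this goal. The bound for NGN-M grows like $(cL)^3$, gives no acceleration, and requires the momentum to vanish as $c$ grows. There is no bound for NGN-MD. We ask how flat the sensitivity curve can be, and whether the best curve is compatible with momentum and preconditioning.

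Our results are the following.

1. **NGN-MDv1 is not stable uniformly in $c$.** For any momentum parameters, its loss can grow from $1$ to $c^2/2$ in $\mathcal O(\log c)$ full-batch steps (Theorem 1).
2. **Stability, acceleration and preconditioning are compatible.** RadM satisfies the bound in the abstract for every $c$, in Euclidean, coordinate-wise and spectral geometry. If $f^*=0$, its iterates stay within $6R$ of the starting point on every sample path, even for $c=\infty$ (Theorem 2).
3. **This sensitivity curve is optimal for $b\le K$.** The lower bounds hold for every smoothness matrix and every algorithm using the same number of samples (Theorem 3).

## 2 Related Works

**Polyak-type step-sizes.** For scalar steps without momentum, bounds with our dependence on large $c$ go back to Loizou et al. (2021). Schaipp et al. (2026) study sensitivity curves systematically, and list momentum and preconditioning as outside their theory. Versions with momentum are due to Schaipp et al. (2024), Oikonomou and Loizou (2024) and Gower et al. (2025). From the last work we take the idea of evaluating the linearized loss at the extrapolated iterate.

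**Preconditioning.** Vaswani et al. (2020) analyze AMSGrad with a Polyak step, assuming bounded iterates and bounded preconditioners. Crawshaw et al. (2025) find empirically that Polyak-type truncation makes Muon more robust. Our direction rule builds on Leon (Jiang et al., 2026). Kovalev (2026) refined its analysis and accelerated it, with a bound on the distance to the solution as an input. Lemma A.1 below is an estimate of the kind used in those analyses.

**Acceleration and tuning.** Woodworth and Srebro (2021) obtain the optimal Euclidean minibatch rate when $L$, $R$ and $f^*$ are known. Kreisler et al. (2024) obtain acceleration up to logarithms from loose bounds on the distance and the noise. We use two established tools: the separation of magnitude and direction (Cutkosky and Orabona, 2018), and acceleration by averaging optimistic iterates (Cutkosky, 2019; Joulani et al., 2020). Our lower bound uses an unobserved rare sample, as do the limits on tuning-free optimization of Carmon and Hinder (2024), Attia and Koren (2024) and Khaled and Jin (2024).

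**Table 1.** Methods that use loss values to set the step.

| Method | Momentum | Preconditioner | Restrictions of the guarantee |
|---|---|---|---|
| SPS$_{\max}$, NGN | ✗ | ✗ | No acceleration |
| AMSGrad with SPS | ✓ | ✓ | Bounded iterates and preconditioners |
| NGN-M | ✓ | ✗ | Momentum $\mathcal O((cL)^{-2})$ for large $c$ |
| NGN-D | ✗ | Diagonal | $c_j\le 1/(2L_j)$ |
| NGN-MDv1 | ✓ | Diagonal | No bound uniform in $c$ (Theorem 1) |
| **RadM** | ✓ | Diagonal or matrix | None of these (Theorem 2) |

## 3 Algorithm Design of RadM

### 3.1 Is the NGN Factor Enough to Stabilize a Preconditioner?

With $g^k=\nabla f(x^k)$, $v^{-1}=0$ and $x^{-1}=x^0$, full-batch NGN-MDv1 is
$$v^k=\beta_2v^{k-1}+(1-\beta_2)\,g^k\odot g^k,\qquad \mathbf D_k=\operatorname{diag}\Big(\varepsilon+\sqrt{v^k/(1-\beta_2^{k+1})}\Big),$$
$$\gamma_k=\Big(\frac1c+\frac{\|g^k\|^2_{\mathbf D_k^{-1}}}{2f(x^k)}\Big)^{-1},\qquad x^{k+1}=x^k-(1-\beta_1)\gamma_k\mathbf D_k^{-1}g^k+\beta_1(x^k-x^{k-1}).$$

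**Theorem 1.** *For every $\beta_1\in[0,1)$ there are a dimension $d$ and constants $\mu,L_0,C_1>0$ with the following property. Let $\beta_2\in[0,1)$, $\varepsilon\in[0,\frac1{4d}]$ and $c\in[1,\infty)$. There is a $\mu$-strongly convex, $L_0$-smooth function $f$ on $\mathbb R^d$ with $\min f=f(0)=0$ on which NGN-MDv1, started at $x^0=(1,\dots,1)$, satisfies*
$$f(x^0)\le1\qquad\text{and}\qquad f(x^K)\ge c^2/2\quad\text{for some }K\le C_1(1+\log c).$$

The proof is in Appendix D. Larger $\varepsilon$ are covered by multiplying $f$ by a constant. For $\beta_2=\varepsilon=0$ the direction is the sign of the gradient, which is its polar factor on diagonal matrices (a reduction also used by Parshakova et al., 2026). Replacing $\mathbf D_k^{-1}g^k$ by the polar factor therefore does not help.

In this example every preconditioned gradient step is a descent direction, yet all of them share a drift away from the solution. We will therefore use the loss value to control the total displacement from $x^0$.

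### 3.2 Scalar, Diagonal and Matrix Geometry

We arrange the parameters as a block-diagonal matrix, each block having at least as many columns as rows. Let $\mathcal X$ be the space of these matrices, with $\langle x,y\rangle=\operatorname{tr}(x^\top y)$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. Our directions have the form $(MM^\top+V)^{-1/2}M$, with a pseudo-inverse if needed, and so have norm at most one.

| Blocks | Norm | Direction |
|---|---|---|
| One $1\times d$ block | Euclidean | Softly normalized $M$ |
| $d$ blocks of size $1\times1$ | $\ell_\infty$ | $M_j/\sqrt{M_j^2+V_j}$ |
| One block per layer | Largest spectral norm | Smoothed polar factor of $M$ |

### 3.3 Where Should the Loss Value Enter?

The NGN step-size is within a factor two of the smaller of $c$ and twice a Polyak step. RadM takes a similar minimum, but applies it to a single number, the radius $r_k$.

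> **Algorithm 1 (RadM).**
>
> **Input:** $x^0\in\mathcal X$, step-size hyperparameter $c\in(0,\infty]$, momentum length $m\in\{1,2,\dots,\infty\}$.
>
> Set $\alpha_k=\min\{k,m\}$ and $\beta_k=\alpha_{k-1}^2/(\alpha_{k-1}^2+4\alpha_k)$. Initialize $g^0,M^0,V_0,\Lambda_0,T_0,q_0,r_1$ to zero.
>
> **For** $k=1,2,\dots$
> 1. $\hat M=M^{k-1}+\alpha_kg^{k-1}$ and $w^k=(\hat M\hat M^\top+V_{k-1})^{-1/2}\hat M$.
> 2. $z^k=x^0-r_kw^k$ and $x^k=\beta_kx^{k-1}+(1-\beta_k)z^k$.
> 3. Draw a batch $S_k$. Set $g^k=\nabla f_{S_k}(x^k)$, $\ s_k=\alpha_k\langle g^k,w^k\rangle$, $\ \delta^k=\alpha_k(g^k-g^{k-1})$.
> 4. $V_k=V_{k-1}+\delta^k(\delta^k)^\top$, $\ \tau_k=\operatorname{tr}V_k^{1/2}$, $\ M^k=\operatorname{clip}(M^{k-1}+\alpha_kg^k;\,2\tau_k)$.
> 5. $\Lambda_k=\Lambda_{k-1}+\alpha_k\big[f_{S_k}(x^k)+\langle g^k,z^k-x^k\rangle\big]$ and $T_k=\max\{T_{k-1},\tau_k,s_k\}$.
> 6. $\bar s_k=(s_k-q_{k-1})_+$ and $q_k=(q_{k-1}-s_k)_+$.
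> 7. $r_{k+1}=r_k+\min\big\{c\,\bar s_k,\ \big(\tfrac{\Lambda_k}{10T_k}-r_k\big)_+\big\}$.

Here $\operatorname{clip}(M;a)$ rescales $M$ to nuclear norm $a$ if its nuclear norm exceeds $a$. If $\bar s_k=0$, line 7 means $r_{k+1}=r_k$. Otherwise $T_k>0$, so the line is well defined.

Line 2 is the moving-average form of momentum. After $m$ steps the momentum is the constant $m/(m+4)$, so $m=36$ gives $0.9$. The number $s_k$ is the rate at which the linearized loss falls as the radius grows, and line 6 passes it on only after earlier negative values have been repaid. Line 7 is a gradient step of size $c$ on the radius, truncated at a Polyak-type ratio of accumulated loss to accumulated gradient size.

Each iteration evaluates one batch loss and its gradient. The diagonal version needs $\mathcal O(d)$ further work and memory.

## 4 Theoretical Analysis of RadM

### 4.1 Problem Formulation and Notation

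We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathcal X$, and assume that a minimizer $x^*$ exists. A batch $S_k$ consists of $b$ independent uniform indices, and $f_{S_k}$ is the average of their losses. We write $\|x\|_{\mathbf A}^2=\langle x,\mathbf Ax\rangle$.

**Assumption 1.** Each $f_i$ is non-negative, convex and differentiable. There is a positive definite matrix $\mathbf L$, block-diagonal with respect to the row blocks of $\mathcal X$, such that for all $i,x,y$,
$$f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\tfrac12\|y-x\|^2_{\mathbf L}.$$

Set
$$L=\operatorname{tr}\mathbf L,\qquad R=\|x^0-x^*\|,\qquad f^*=f(x^*),\qquad \sigma^2=f^*-\tfrac1n\textstyle\sum_i\inf f_i\le f^*.$$
In Euclidean geometry, $L$ and $R$ have their usual meanings. In diagonal geometry, Assumption 1 uses the coordinate-wise smoothness of Islamov et al. (2025), and $LR^2=(\sum_jL_j)\|x^0-x^*\|_\infty^2$. This can be smaller than its Euclidean counterpart by a factor of order $d$.

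### 4.2 Convergence Guarantees

**Theorem 2.** *There is an absolute constant $C$ such that the following holds under Assumption 1, for all $K,m,b\ge1$ and $c\in(0,\infty)$. Let*
$$N=K\min\{K,m\},\qquad \theta=\frac{\min\{K,m\}}b,\qquad \bar L=(1+\theta)L.$$
*The average $\bar x^K=\sum_{k=1}^K\alpha_kx^k\big/\sum_{k=1}^K\alpha_k$ of the RadM iterates satisfies*
$$\mathbb E f(\bar x^K)-f^*\le C\Big(\frac{R^2}{cN}+\frac{\bar LR^2}{N}+c\bar Lf^*\Big).\tag{1}$$

*(a) If $c\bar L\le1/C$, the term $c\bar Lf^*$ can be replaced by $c\theta L\sigma^2$.*

*(b) If $m\ge K$, the same bounds hold for the last iterate $x^K$.*

*(c) If $f^*=0$, then $c=\infty$ is also allowed, and only the middle term of (1) remains for it. In addition, $\|x^k-x^0\|\le6R$ for every $c\in(0,\infty]$, every $k$ and every sequence of batches.*

We note four consequences.

*(i) Momentum helps.* For $m\le b$ we have $\bar L\le2L$. Raising $m$ then reduces the first two terms and leaves the order of the third unchanged. The choice $m=b$ gives the bound in the abstract.

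*(ii) There is a plateau of good step-sizes.* For $m=b$, every $c$ with $1/L\le c\le R^2/(Nf^*)$ gives error $\mathcal O(LR^2/N)$.

*(iii) Under $f^*=0$ no tuning is needed.* With $c=m=\infty$, the last iterate has error $\mathcal O\big(\frac{LR^2}{K^2}+\frac{LR^2}{bK}\big)$, without logarithmic factors.

*(iv) The tuned rate is retained.* For $m=b$, optimizing $c$ in (a) gives
$$\mathcal O\Big(\frac{LR^2}{K^2}+\frac{LR^2}{bK}+R\sqrt{\frac{L\sigma^2}{bK}}\Big).$$
This is the rate of Woodworth and Srebro (2021), now in each of the three geometries.

**Key ingredients of the proof.** Clipping $M^k$ gives the directions small regret on every time interval (Lemma B.1). We split the run at the last time when both the radius and the Polyak-type ratio are at most $2R$. Before this time, the accumulated loss is small by definition. After it, the truncation is active only above $2R$, where it is harmless. This gives one pathwise inequality that controls both the loss and the radius (Lemma B.2). The sampled losses enter it with deterministic weights, so taking expectations introduces no bias from the adaptive step.

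### 4.3 Can the Curve Be Flatter?

An *$N$-sample algorithm* is any randomized procedure that receives $x^0$, inspects at most $N$ of the functions $f_i$, and returns a point $\hat x$. It may choose these functions adaptively and learn each one completely. Its error is $\mathbb Ef(\hat x)-f^*$.

**Theorem 3.** *Fix $\mathcal X$, $\mathbf L$ and an $N$-sample algorithm. All problems below are least-squares problems satisfying Assumption 1 with $\mathbf L$.*

*(a) For every $R>0$, some problem with $f^*=0$ and initial distance $R$ has error at least $LR^2/(8N)$.*

*(b) For every $c\ge1/(NL)$ and $\varphi>0$, at least one of the following holds.*

- *Some problem with identical $f_i$, with $f^*=0$ and $R>0$, has error greater than $R^2/(16cN)$. This problem even admits the smaller smoothness matrix $\mathbf L/(cNL)$.*
- *Some problem with $R=0$ and $f^*=\varphi$ has error at least $cLf^*/32$.*

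**Corollary 4.** *Suppose that, on every problem satisfying Assumption 1 with any $\mathbf L$, an $N$-sample algorithm has error at most*
$$\frac{R^2}{c_1N}+c_2Lf^*+C'\Big(\frac{LR^2}N+R\sqrt{\frac{Lf^*}N}\Big).$$
*If $N\ge32C'$, then $c_2\ge c_1/1024$.*

For $m=b\le K$, RadM uses $N=bK$ samples. In this regime (1) is optimal along the whole curve, even against algorithms that are granted an additional multiple of the tuned rate.

## 5 Conclusion and Future Work

For non-negative smooth convex losses, the optimal sensitivity curve is compatible with large momentum and with diagonal or matrix preconditioning. Placing the NGN factor in front of the Adam preconditioner does not achieve it. Using the loss value to limit the distance from the starting point does.

Several limitations remain. Our constants are large, and we have not tested RadM numerically. Theorem 1 is a high-dimensional worst case, so it does not contradict the experiments of Islamov et al. (2025). Theorem 3 does not exclude guarantees of another form that use extra information, such as a bound on $R$. We do not determine the optimal dependence on $c$ when $b>K$, and we do not treat non-convex losses.

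# Appendix

## A Technical Lemmas and Definitions

We use the following standard facts. Under Assumption 1, each $\phi\in\{f,f_1,\dots,f_n\}$ satisfies
$$\|\nabla\phi(x)\|^2_{\mathbf L^{-1}}\le2(\phi(x)-\inf\phi),\tag{2}$$
$$\langle\nabla\phi(x),x-y\rangle\ge\phi(x)-\phi(y)+\tfrac12\|\nabla\phi(x)-\nabla\phi(y)\|^2_{\mathbf L^{-1}}.\tag{3}$$
The inequality $\|AB\|_*\le\|A\|_F\|B\|_F$ with $A=\mathbf L^{1/2}$ gives
$$\|g\|_*^2\le L\|g\|^2_{\mathbf L^{-1}},\qquad \tau_k^2\le L\operatorname{tr}(\mathbf L^{-1}V_k)=L\sum_{t\le k}\|\delta^t\|^2_{\mathbf L^{-1}}.\tag{4}$$
A square-integrable martingale with $Z_0=0$ and predictable quadratic variation $\langle Z\rangle$ satisfies (Neveu, 1975, Section VII-2)
$$\mathbb E\max_{k\le K}|Z_k|\le3\,\mathbb E\sqrt{\langle Z\rangle_K}.\tag{5}$$

For $V\succeq0$, let $\Phi(M,V)=\operatorname{tr}\big[(MM^\top+V)^{1/2}\big]$. This is the nuclear norm of the concatenation $[M,\ V^{1/2}]$. Hence $\Phi$ is convex in $M$, and
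$$\|M\|_*\le\Phi(M,V)\le\|M\|_*+\operatorname{tr}V^{1/2}.\tag{6}$$

**Lemma A.1.** *Let $M,h,\delta\in\mathcal X$ and $V\succeq0$. Put $\hat M=M+h$, $w=(\hat M\hat M^\top+V)^{-1/2}\hat M$ and $V_+=V+\delta\delta^\top$. Then*
$$\Phi(\hat M+\delta,V_+)\le\Phi(M,V)+\langle h+\delta,w\rangle+3\big(\operatorname{tr}V_+^{1/2}-\operatorname{tr}V^{1/2}\big).$$

*Proof.* We may assume $V\succ0$. The general case follows by adding $tI$ to $V$ and letting $t\downarrow0$, since the range of $\hat M$ lies in that of $\hat M\hat M^\top+V$.

Let $H=(\hat M\hat M^\top+V)^{1/2}$, $G=(H^2+\delta\delta^\top)^{1/2}$ and $e=\operatorname{tr}(G-H)$. The square root is operator monotone, so $G\succeq H$. By concavity, every $A\succeq0$ satisfies
$$\operatorname{tr}A^{1/2}\le\operatorname{tr}G+\tfrac12\operatorname{tr}\big(G^{-1}(A-G^2)\big).$$
Taking $A=H^2$ gives $\frac12\langle\delta,G^{-1}\delta\rangle\le e$. Taking $A=(\hat M+\delta)(\hat M+\delta)^\top+V_+$ then gives
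$$\Phi(\hat M+\delta,V_+)\le\operatorname{tr}H+2e+\langle\delta,G^{-1}\hat M\rangle.$$

We have $G^{-1}\hat M=w-G^{-1}(G-H)w$, with $\|G^{-1}\delta\|\le1$, $\|w\|\le1$ and $\|G-H\|_*=e$. Therefore $\langle\delta,G^{-1}\hat M\rangle\le\langle\delta,w\rangle+e$. Since $w$ is the gradient of $\Phi(\cdot,V)$ at $\hat M$, convexity gives $\operatorname{tr}H\le\Phi(M,V)+\langle h,w\rangle$. Finally, $H^2\succeq V$ implies
$$e=\tfrac12\int_0^1\langle\delta,(H^2+t\delta\delta^\top)^{-1/2}\delta\rangle\,dt\le\tfrac12\int_0^1\langle\delta,(V+t\delta\delta^\top)^{-1/2}\delta\rangle\,dt=\operatorname{tr}V_+^{1/2}-\operatorname{tr}V^{1/2}.\qquad\blacksquare$$

## B Convergence of RadM

The next two lemmas hold for every sequence of batches. We put $\tau_0=0$.

### B.1 The Direction

**Lemma B.1.** *For all $0\le j\le k$ and all $u\in\mathcal X$ with $\|u\|\le\frac12$,*
$$\sum_{t=j+1}^k\alpha_t\langle g^t,u-w^t\rangle\le4\tau_k.$$
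*In particular, $0\le q_k\le4T_k$.*

*Proof.* Let $\Psi_t(M)=\Phi(M,V_t)-\langle M,u\rangle$. This function is convex, $\Psi_t(0)=\tau_t$, and by (6),
$$\tfrac12\|M\|_*\le\Psi_t(M)\le\tfrac32\|M\|_*+\tau_t.$$
Since $\|M^t\|_*\le2\tau_t$, we get $0\le\Psi_t(M^t)\le4\tau_t$.

Put $\tilde M=M^{t-1}+\alpha_tg^t$. If clipping is active, then $\Psi_t(\tilde M)\ge\tau_t=\Psi_t(0)$, and $M^t$ lies on the segment from $0$ to $\tilde M$. So $\Psi_t(M^t)\le\Psi_t(\tilde M)$ in all cases. Lemma A.1 with $h=\alpha_tg^{t-1}$ and $\delta=\delta^t$ now yields
$$\Psi_t(M^t)\le\Psi_{t-1}(M^{t-1})+\alpha_t\langle g^t,w^t-u\rangle+3(\tau_t-\tau_{t-1}).$$
Summing over $t$ bounds the sum in the statement by $4\tau_j+3(\tau_k-\tau_j)\le4\tau_k$.

Line 6 gives $q_k=\max_{0\le j\le k}\sum_{t=j+1}^k(-s_t)$, so the last claim follows with $u=0$. ∎

### B.2 The Radius

Define
$$D=2R,\qquad p_k=(r_{k+1}-D)_+,\qquad F_k=\sum_{t=1}^k\alpha_tf_{S_t}(x^*).$$
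The sequences $r_k,p_k,T_k,F_k$ are non-negative and non-decreasing. We read $1/\infty$ as $0$.

**Lemma B.2.** *For all $c\in(0,\infty]$ and $k\ge1$,*
$$\Lambda_k-F_k+\frac{p_k^2}{2c}\le\frac{D^2}{2c}+(19D+5p_k)T_k.\tag{7}$$
*If $c<\infty$, then $p_k^2\le4D^2+2cF_k$. If $f^*=0$, then $p_k\le2D$ for every $c\in(0,\infty]$.*

*Proof.* Let $j\le k$ be the largest index with
$$r_{j+1}\le D\qquad\text{and}\qquad\Lambda_j\le10DT_j.$$
The index $0$ qualifies. If $j=k$, then $p_k=0$ and (7) is immediate. Assume $j<k$, and let all sums run over $t=j+1,\dots,k$.

Write $x^0-x^*=Du$ with $\|u\|\le\frac12$, so that $z^t-x^*=Du-r_tw^t$. Convexity of $f_{S_t}$, the inequality $F_j\ge0$ and Lemma B.1 give
$$\Lambda_k-F_k\le\Lambda_j+\sum\alpha_t\langle g^t,z^t-x^*\rangle\le14DT_k+\sum(D-r_t)s_t.\tag{8}$$
By line 6, $s_t=\bar s_t+q_{t-1}-q_t$. The last sum therefore equals
$$\sum(D-r_{t+1})\bar s_t+\sum(r_{t+1}-r_t)\bar s_t+\sum(r_t-D)(q_t-q_{t-1}).$$

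*First sum.* We claim that
$$(D-r_{t+1})\bar s_t\le\frac{(D-r_{t+1})(r_{t+1}-r_t)}c\le\frac{(D-r_t)^2-(D-r_{t+1})^2}{2c}.$$
The second inequality is algebra. The first is trivial if $\bar s_t=0$. If $r_{t+1}>D$, it follows from $(r_{t+1}-r_t)/c\le\bar s_t$. In the remaining case, $\bar s_t>0$ and $r_{t+1}\le D$, so maximality of $j$ gives $\Lambda_t/(10T_t)>D$. The truncation in line 7 is then inactive, and $r_{t+1}-r_t=c\bar s_t$. This proves the claim. Since $0\le r_{j+1}\le D$, the first sum is at most $(D^2-p_k^2)/(2c)$.

*Second sum.* Since $\bar s_t\le T_k$, it is at most $r_{k+1}T_k\le(D+p_k)T_k$.

*Third sum.* Summation by parts, monotonicity of $r_t$ and Lemma B.1 bound it by
$$(r_k-D)q_k+(D-r_{j+1})q_j\le4(p_k+D)T_k.$$

Inserting these three bounds in (8) proves (7).

For the remaining claims, suppose $p_k>p_{k-1}$. Then $T_k>0$, and line 7 gives $\Lambda_k\ge10r_{k+1}T_k=10(D+p_k)T_k$. By (7),
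$$(5p_k-9D)T_k+\frac{p_k^2-D^2}{2c}\le F_k.$$
If $p_k>2D$, the first term is positive and the second is non-negative. This forces $F_k>0$ and, for finite $c$, also $p_k^2\le D^2+2cF_k$. Both claims follow by induction from $p_0=0$, because $f^*=0$ implies $F_k=0$. ∎

### B.3 Proof of Theorem 2

Put $\Delta_k=f(x^k)-f^*$, $B_k=\alpha_k^2/4$ and $A=\sum_{k=1}^K\alpha_k$. Then $N/2\le A\le N$. Let $\mathbb E_k$ denote expectation given $S_1,\dots,S_{k-1}$, which determine $r_k$, $z^k$ and $x^k$. There are finitely many batch sequences of length $K$, so all expectations below are finite.

Since $\|w^t\|\le1$ and the radii are non-decreasing, $x^k$ and $z^k$ lie within $r_k\le D+p_{k-1}$ of $x^0$. By Lemma B.2, this distance is at most $3D=6R$ when $f^*=0$. This proves the pathwise claim in (c).

**Step 1: the mean of the linearized loss.** Let $X_k$ be the $k$-th increment of $\Lambda_k-F_k$. Line 2 gives $\alpha_k(z^k-x^k)=B_{k-1}(x^k-x^{k-1})$. By (3),
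$$\mathbb E_kX_k\ge\alpha_k\Delta_k+B_{k-1}\big(\Delta_k-\Delta_{k-1}+\tfrac12\Gamma_k\big),\qquad\Gamma_k=\|\nabla f(x^k)-\nabla f(x^{k-1})\|^2_{\mathbf L^{-1}}.$$
Using $B_0=0$ and $B_t-B_{t-1}\le\alpha_t/2$, we obtain
$$\sum_{t=1}^k\mathbb E_tX_t\ \ge\ \mathcal E_k:=\tfrac12\sum_{t=1}^k\alpha_t\Delta_t+B_k\Delta_k+\tfrac12\sum_{t=1}^kB_{t-1}\Gamma_t.$$
Define the martingale $Z_k=\sum_{t=1}^k(X_t-\mathbb E_tX_t)$, and let
$$Y=\frac{D^2}{2c}+19(D+p_K)T_K+\max_{k\le K}|Z_k|,\qquad y=\mathbb EY.$$
By (7),
$$\mathcal E_k+\frac{p_k^2}{2c}\le Y\qquad\text{for all }k\le K.\tag{9}$$

**Step 2: the martingale.** Let $\mathcal V=\frac1b\sum_{k=1}^K\alpha_k^2(\Delta_k+\sigma^2)$. By (9),
$$\mathbb E\mathcal V\le\theta(2y+A\sigma^2).\tag{10}$$
The increment $X_k$ is $\alpha_k$ times the batch average of
$$\zeta_i=f_i(x^k)-f_i(x^*)+\langle\nabla f_i(x^k),z^k-x^k\rangle.$$
By convexity,
$$\langle\nabla f_i(x^*),x^k-x^*\rangle+\langle\nabla f_i(x^k),z^k-x^k\rangle\le\zeta_i\le\langle\nabla f_i(x^k),z^k-x^*\rangle.$$
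Hence $|\zeta_i|\le2(D+p_{k-1})\big(\|\nabla f_i(x^k)\|_*+\|\nabla f_i(x^*)\|_*\big)$. By (2) and (4),
$$\tfrac1n\sum_i\zeta_i^2\le32(D+p_{k-1})^2L(\Delta_k+\sigma^2).$$
The indices in a batch are independent, so $\langle Z\rangle_K\le32(D+p_K)^2L\mathcal V$. Applying (5) and $3\sqrt{32}<19$, we get
$$y\le\frac{D^2}{2c}+19\,\mathbb E\big[(D+p_K)U\big],\qquad U=T_K+\sqrt{L\mathcal V}.\tag{11}$$

**Step 3: the size of $U$.** Let $\xi^k=g^k-\nabla f(x^k)$ and $\mathcal N=\sum_{k=1}^K\alpha_k^2\|\xi^k\|^2_{\mathbf L^{-1}}$. Independence within batches and (2) give $\mathbb E\mathcal N\le2\,\mathbb E\mathcal V$. By (2) and (9),
$$\alpha_k^2\|g^k\|^2_{\mathbf L^{-1}}\le16B_k\Delta_k+2\mathcal N\le16Y+2\mathcal N.$$
This bounds both $s_k^2/L$ and $\|\delta^1\|^2_{\mathbf L^{-1}}$. For $k\ge2$ we have $\alpha_k\le2\alpha_{k-1}$, so
$$\sum_{k=2}^K\|\delta^k\|^2_{\mathbf L^{-1}}\le3\sum_{k=2}^K\alpha_k^2\big(\Gamma_k+\|\xi^k\|^2_{\mathbf L^{-1}}+\|\xi^{k-1}\|^2_{\mathbf L^{-1}}\big)\le96Y+15\mathcal N.$$
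By (4), $T_K^2\le L(112Y+17\mathcal N)$. With $\bar\sigma^2=\frac{\theta}{1+\theta}\sigma^2$, inequality (10) gives
$$\mathbb EU^2\le2L(112y+35\,\mathbb E\mathcal V)\le224\,\bar L\,(y+A\bar\sigma^2).$$

**Step 4: solving for $y$.** Let $P=D^2+\mathbb Ep_K^2$ and $C_0=448\cdot19^2$. The Cauchy–Schwarz inequality turns (11) into
$$y\le\frac{D^2}{2c}+\sqrt{C_0\bar LP\,(y+A\bar\sigma^2)}.$$

*Small step-sizes.* Suppose $c\bar L\le1/(8C_0)$. The square root is at most $\frac P{8c}+2cC_0\bar L(y+A\bar\sigma^2)$, and (9) gives $P\le D^2+2cy$. The terms in $y$ on the right total at most $y/2$. Therefore
$$y\le\frac{5D^2}{4c}+4C_0A\,c\theta L\sigma^2.\tag{12}$$

*Large step-sizes.* Suppose $c\bar L>1/(8C_0)$. The square root is at most $\frac12(y+A\bar\sigma^2)+\frac12C_0\bar LP$, and Lemma B.2 gives $P\le5D^2+2cAf^*$. Also $\bar\sigma^2\le f^*\le8C_0c\bar Lf^*$. Therefore
$$y\le\frac{D^2}c+5C_0\bar LD^2+10C_0A\,c\bar Lf^*.\tag{13}$$
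If $f^*=0$ and $c=\infty$, then $\bar\sigma=0$ and $P\le5D^2$, and the same argument gives $y\le5C_0\bar LD^2$.

Jensen's inequality and (9) give $\mathbb Ef(\bar x^K)-f^*\le2y/A$. If $m\ge K$, then $B_K=N/4$, so also $\mathbb E\Delta_K\le4y/N$. All claims now follow from (12) and (13) with $C=80C_0$. ∎

## C Lower Bounds

**Proof of Theorem 3.** Translate so that $x^0=0$, and let $n=2N$. Choose $J\in\mathcal X$ with $JJ^\top=I$. Then $\|J\|=1$ and $\|J\|_{\mathbf L}^2=L$.

(a) Run the algorithm with all $f_i=0$. Some index $i$ remains uninspected with probability at least $\frac12$. Replace this $f_i$ by $\frac12\|x\mp RJ\|^2_{\mathbf L}$. On the event that $i$ is uninspected, the output is the same for both signs. For any output, the average of $f(\hat x)$ over the two signs is at least $LR^2/(2n)$. So one sign has error at least $LR^2/(8N)$.

(b) Put $h=1/(cNL)\le1$ and $t=(n-1)h$. Choose $\rho>0$ with $t(1+t)\rho^2L/(2n)=\varphi$.

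First let every $f_i$ equal $\frac h2\|x-\rho J\|^2_{\mathbf L}$, so that $R=\rho$. If the error exceeds $\rho^2/(16cN)=hL\rho^2/16$, the first alternative holds. Suppose it does not. Outside the event
$$\mathcal A=\{\|\hat x\|_{\mathbf L}^2\ge L\rho^2/4\}$$
the loss exceeds $hL\rho^2/8$, so $\mathbb P(\mathcal A)\ge\frac12$. Every run leaves at least half the indices uninspected. Hence, for some $i$, the probability that $\mathcal A$ occurs and $i$ is uninspected is at least $\frac14$.

Replace this $f_i$ by $\frac12\|x+t\rho J\|^2_{\mathbf L}$. The linear terms cancel, and the new objective is
$$f(x)=\frac{1+t}{2n}\big(\|x\|^2_{\mathbf L}+t\rho^2L\big).$$
It has $R=0$ and $f^*=\varphi$. On the event above the output is unchanged, and $f(\hat x)-f^*\ge f^*/(4t)$. The error is thus at least $f^*/(16t)\ge cLf^*/32$. ∎

**Proof of Corollary 4.** Take $c=c_1/32$ and any $\mathbf L$ with $L\ge1/(cN)$. The problem in the first alternative has $f^*=0$ and a smoothness matrix of trace $1/(cN)$. The assumed bound on its error is
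$$\frac{R^2}{32cN}+\frac{C'R^2}{cN^2}\le\frac{R^2}{16cN}.$$
So the second alternative holds, and $c_2\ge c/32$. ∎

## D Instability of NGN-MDv1

The construction spreads the rare large gradients of Reddi et al. (2018) over many coordinates. We first run the method on a nonsmooth function, and then smooth that function without changing the trajectory.

**Step 1: the function.** Let $\kappa=(1-\beta_1)/80$. Choose an even $d\ge32/\kappa$ with $(1+\kappa^2)^{d/4}\ge8d$. Put $\mu=1/(4d^2)$ and
$$a(x)=\frac1d\sum_jx_j,\qquad \nu(x)=2\max_jx_j-a(x),\qquad F(x)=\tfrac12\big(\nu(x)_+\big)^2+\mu\|x\|_2^2.$$
If $a(x)>0$, then $\nu(x)\ge\max_jx_j\ge a(x)$ and $\|x\|_\infty\le d\,\nu(x)$. At such a point, choose a maximal coordinate $i$ and use the subgradient $g=\nu(x)(2e_i-\mathbf 1/d)+2\mu x$. Writing $\nu=\nu(x)$, we have
$$\nu\le g_i\le2\nu,\qquad \frac{\nu}{2d}\le-g_j\le\frac{3\nu}{2d}\quad(j\ne i).\tag{14}$$

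**Step 2: growth.** Run NGN-MDv1 on $F$ from $x^0=\mathbf 1$. Write $a_k=a(x^k)$, $\nu_k=\nu(x^k)$ and $Q_k=\sum_{t=0}^k\nu_t^2$, with $Q_k=0$ for $k<0$. Then $a_0=\nu_0=1$. We claim that, as long as $\nu_0,\dots,\nu_k\le c$,
$$a_{k+1}-a_k\ge\kappa\,\nu_k^2/\sqrt{Q_k}.\tag{15}$$

Assume (15) for all earlier indices. Summing it gives $\nu_t\ge a_t\ge1+\kappa\sqrt{Q_{t-1}}$ for $t\le k$. Consequently,
$$Q_t\ge(1+\kappa^2)Q_{t-1}\quad(t\le k),\qquad Q_k\ge k+1,\qquad \nu_k\ge\tfrac\kappa2\sqrt{Q_k}.\tag{16}$$

Write $\mathbf D_k=\omega\operatorname{diag}(E_j)$ with $\omega=(\sum_{t=0}^k\beta_2^t)^{-1/2}\le1$. Then
$$|g_j^k|\le E_j\le\varepsilon\sqrt{k+1}+\Big(\sum_{t=0}^k(g_j^t)^2\Big)^{1/2}.$$
At least $d/2$ coordinates were not chosen as the maximal coordinate at any time in $(k-d/2,k]$. For each of them, (14) and (16) give
$$E_j\le\frac{\sqrt{Q_k}}{4d}+\frac{3\sqrt{Q_k}}{2d}+2\sqrt{Q_{k-d/2}}\le\frac{2\sqrt{Q_k}}d.$$
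Only one entry of $g^k$ is positive, and its ratio $g_j^k/E_j$ is at most $1$. Hence
$$-\frac1d\sum_j\frac{g_j^k}{E_j}\ge\frac{\nu_k}{8\sqrt{Q_k}}-\frac1d\ge\frac{\nu_k}{16\sqrt{Q_k}}.$$

Moreover, $\sum_j(g_j^k)^2/E_j\le\|g^k\|_1\le\frac72\nu_k$ and $2F(x^k)\ge\nu_k^2$. Since $\nu_k\le c$,
$$\frac{\gamma_k}\omega\ge\Big(\frac1c+\frac7{2\nu_k}\Big)^{-1}\ge\frac{\nu_k}5.$$
The gradient step therefore increases $a$ by at least $(1-\beta_1)\nu_k^2/(80\sqrt{Q_k})$. The momentum term adds $\beta_1(a_k-a_{k-1})\ge0$. This proves (15).

By (16), $\nu_k$ is bounded below by a growing geometric sequence. So the first index $K$ with $\nu_K>c$ satisfies $K\le C_1(1+\log c)$, where $C_1$ depends only on $\beta_1$. We have $F(x^0)\le1$ and $F(x^K)\ge c^2/2$.

**Step 3: smoothing.** For $k<l\le K$, inequalities (15) and (16) give
$$\|x^l-x^k\|_2\ge a_l-a_k\ge\frac{\kappa^2\nu_k}2\ge\frac{\kappa^2}{2d^{3/2}}\|x^k\|_2.$$
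Thus any two distinct points $x,x'$ of the set $\mathcal P=\{0,x^0,\dots,x^K\}$ satisfy
$$\|x\|_2+\|x'\|_2\le C_2\|x-x'\|_2,\qquad C_2=1+4d^{3/2}/\kappa^2.$$

The function $\tilde F=F-\frac\mu2\|\cdot\|_2^2$ is $\mu$-strongly convex. Its subgradients $\tilde g(x^k)=g^k-\mu x^k$ and $\tilde g(0)=0$ satisfy $\|\tilde g(x)\|_2\le7\|x\|_2$. With $L'=49C_2^2/\mu$, all $x,x'\in\mathcal P$ therefore satisfy
$$\tilde F(x')-\tilde F(x)-\langle\tilde g(x),x'-x\rangle\ge\frac\mu2\|x'-x\|_2^2\ge\frac1{2L'}\|\tilde g(x')-\tilde g(x)\|_2^2.$$

By the interpolation theorem of Taylor et al. (2017), if the first expression is at least the last for all pairs in a finite set, then some convex $L'$-smooth function $\tilde f$ has exactly these values and gradients on that set. Put $f=\tilde f+\frac\mu2\|\cdot\|_2^2$ and $L_0=L'+\mu$.

The function $f$ is $\mu$-strongly convex and $L_0$-smooth, with $f(0)=0$ and $\nabla f(0)=0$. It has value $F(x^k)$ and gradient $g^k$ at each $x^k$ with $k\le K$, so NGN-MDv1 produces the same iterates on $f$. The constants $d,\mu,L_0,C_1$ depend only on $\beta_1$. This proves Theorem 1. ∎
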